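# Vertical Federated Causal Structure Learning with Logarithmic Communication under Light-tailed Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated causal discovery, different clients hold different variables of the same $n$ individuals. The existing cumulant-based method needs every pair of variables to be stored together at some client. Without such overlap, dependence must be learned by communication, and for Gaussian data a single coefficient costs order $n$ bits at accuracy $n^{-1/2}$. We show that non-Gaussianity can lower this cost exponentially. For every fixed linear non-Gaussian acyclic model whose noise tails are lighter than Poisson, $O(\log n)$ bits recover the graph with probability tending to one and all causal strengths at rate $n^{-1/2}$. Each client may hold a single variable, the noise laws are unknown, and no genericity or faithfulness is assumed. With latent confounders, the same holds for the mixing matrix. For almost all parameters of a model without latent variables, our bit count is asymptotically optimal on complete graphs and within a factor of two on all graphs. The tail condition is sharp: on an explicit family with Poisson-type tails, every interactive protocol needs $n^{1-o(1)}$ bits for the same accuracy.

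## Introduction

Causal structure learning infers cause-effect relations from observational data. In the linear non-Gaussian acyclic model (LiNGAM), the joint distribution determines both the graph and its coefficients (Shimizu et al. 2006). However, the variables describing one individual are often kept by separate institutions that cannot pool their records. This is the vertical federated setting.

Most federated causal discovery methods treat the horizontal setting, where all clients have the same variables (see Guo et al. 2026). Chen et al. (2025) proposed FedISHC for clients with different variables. It aggregates third-order cross-cumulants in one round, so its messages grow only with the numerical precision. The price is an overlap assumption: each pair of variables must be held by a common client. When the columns of a table are divided among institutions without duplication, this assumption fails for every pair that crosses an institutional boundary.

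Known communication bounds suggest that short messages are then impossible. With $q$ bits, a Gaussian correlation can be estimated to accuracy of order $q^{-1/2}$ (Zhang and Berger 1988), and no interactive protocol does better in the minimax sense (Hadar et al. 2019). Accuracy $n^{-1/2}$ therefore costs about as much as sending the data. Hadar and Shayevitz (2019) extended the rate $q^{-1/2}$ to unknown distributions. They also obtained exponential decay for a heavy-tailed family, by pointing to extreme observations in an unlimited sample.

We find that light tails permit an exponential saving by a different mechanism. A non-Gaussian noise term with sufficiently light tails has a complex zero in its moment generating function. Every variable it affects inherits this zero, divided by the total effect. Each client can locate its own zeros to accuracy $n^{-1/2}$ without communication. The clients then only need to decide which zeros correspond, and a few linked records settle this discrete question.

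Several ingredients have precedents. Studying the factors of a convolution through complex zeros is classical (Linnik and Ostrovskii 1977). Sturma et al. (2023) match sources across unpaired domains by their distributions, which they require to be distinct. Azadkia and Balabdaoui (2024) study regression from unmatched data with a known noise law, and combine it with a small matched sample. We allow the noise laws to be unknown and to coincide.

Our contributions are threefold. 1) We give a protocol, FedZM (federated zero matching), that learns any fixed LiNGAM with lighter-than-Poisson noise at rate $n^{-1/2}$ from $O(\log n)$ bits, without overlap. It extends to mixing matrices with latent sources and can be made differentially private. A one-round version costs an arbitrarily slowly growing extra factor. 2) We prove that its leading constant is optimal on complete graphs, and within a factor of two on all graphs, for almost all parameters. 3) We prove a nearly linear lower bound on a family with Poisson-type tails. All results are asymptotic in $n$ with the number of variables fixed, and the error constants depend on the model.

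## Preliminary

### Linear Non-Gaussian Acyclic Model

A LiNGAM on $X=(x_1,\dots,x_d)$ is

$$X=BX+E,\tag{1}$$

where the entries $e_i$ of $E$ are independent and non-Gaussian. Its graph $G$ has an edge $k\to i$ when $b_{ik}\ne0$, and is acyclic. We write $|G|$ for the number of edges and $\nu$ for the number of vertices that have a child, so $\nu\le|G|$.

We also consider the more general model

$$X=AS=\sum_{k=1}^r a_ks_k.\tag{2}$$

Here the sources $s_k$ are independent, their number $r$ is unknown, and the columns $a_k$ are pairwise non-parallel unit vectors. Eq. (1) is the case where $A$ is $(I-B)^{-1}$ with normalized columns. A LiNGAM with latent variables takes the form (2) after zero columns are dropped and parallel columns are merged (Hoyer et al. 2008; Salehkaleybar et al. 2020). We write $\|A\|$ for the largest absolute entry and $\|A\|_0$ for the number of nonzero entries.

### Cumulants and Zeros

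For a random variable $s$, let $M_s(w)=\mathbb E e^{ws}$, with $w$ complex. Its cumulants are the derivatives of $\log M_s$ at the origin. The zeros of $M_s$ are thus singularities of the cumulant generating function. We abbreviate $M_{x_i}$ to $M_i$.

### Problem Definition and Assumption

There are $n$ i.i.d. copies of $X$. Client $i$ holds coordinate $i$ of every copy, and a server holds no data. A client with several variables can play several of these roles. The parties run a randomized protocol, after which the server outputs an estimate. The cost is the total number of bits sent in both directions.

**Assumption 1** *Each source $s$ is neither Gaussian nor constant, and for every $c>0$,*

$$P(|s|>t)=O\big(e^{-ct\log t}\big)\qquad(t\to\infty).\tag{3}$$

We call such tails *lighter than Poisson*. Condition (3) covers bounded laws, sub-Gaussian laws, and tails of order $\exp(-t^p)$ for any $p>1$. It does not cover the exponential distribution.

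## Vertical Federated Identification Criterion

The role of Assumption 1 is to supply a zero, through a theorem of Ostrovskii. All proofs are in the Appendix.

**Lemma 1** *If $s$ satisfies Assumption 1, then $M_s$ is entire and has a zero.*

### Causal Strength without Common Ancestors

Suppose $x_2=bx_1+e_2$ with $b\ne0$. Then $M_2(w)=M_1(bw)M_{e_2}(w)$. If $M_1(z)=0$, then $M_2(z/b)=0$, whatever the law of $e_2$. For example, if $x_1$ is uniform on $[-1,1]$, then $M_2$ vanishes at $\mathrm i\pi/b$.

Hence $b$ is the ratio of a number known to the first client and a number known to the second. Zeros of an entire function are isolated, so a rough value of $b$ suffices to select the correct zero of $M_2$.

### Causal Strength with Common Ancestors

Common ancestors only contribute further factors. Under Eq. (2), $M_i(w)=\prod_kM_{s_k}(a_{ik}w)$. Let $z$ be any zero of $M_{s_k}$. For each $i$ with $a_{ik}\ne0$, the point $w_{ik}=z/a_{ik}$ satisfies

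$$M_i(w_{ik})=0,\qquad \frac{\operatorname{sign}(a_{ik})}{|w_{ik}|}=\frac{a_{ik}}{|z|}.\tag{4}$$

Thus the signs and one zero from each affected client determine the column $a_k$. No confounder has to be removed, or even observed.

Some information beyond the marginals is necessary. If $x_1,x_2$ are i.i.d., the equations $x_3=x_1+2x_2+e_3$ and $x_3=2x_1+x_2+e_3$ give every client the same distribution. Our method resolves such ambiguities with a short pilot sample.

## FedZM Method

FedZM fits a rough model to the pilot sample, estimates zeros locally, and then applies Eq. (4). Throughout, the pilot size $m=m_n$ is any sequence with $m\to\infty$ and $m\log m=o(\log n)$.

### Step 1: Pilot Estimation

Each client clips its first $m$ values to $[-m,m]$, rounds them to multiples of $1/m$, and sends them. The server forms the empirical characteristic function $\hat\varphi$ of these $m$ rows. Let $\|\cdot\|_*$ be the $L^2$ norm under the standard Gaussian measure on $\mathbb R^d$.

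A *marked model* $\theta$ is a model (2) together with a zero $z_k$ of each $M_{s_k}$. Let $\varphi_\theta$ be the characteristic function of $X$. For an integer $L\ge1$, let $\mathcal K_L$ consist of the marked models such that:

- $r\le L$, and every nonzero entry of $A$ has absolute value at least $1/L$;
- $|a_k\cdot a_l|\le1-1/L$ for $k\ne l$;
- $|z_k|\le L$ and $\mathbb E e^{(|z_k|+1)|s_k|}\le L$ for all $k$.

The server finds the least $\hat L\le m$ for which some $\hat\theta\in\mathcal K_{\hat L}$ satisfies

$$\|\hat\varphi-\varphi_{\hat\theta}\|_*\le m^{-1/4},\tag{5}$$

and selects one such $\hat\theta$. If there is none, it returns an arbitrary answer.

For the analysis, put $R=L^2+3$. For $H\ge1$, let $\mathcal K_{L,H}$ consist of the members of $\mathcal K_L$ with two further properties:

- $\mathbb E\exp(3R\sum_k|s_k|)\le H$;
- distinct zeros of each $M_i$ in $|w|<R$ are at least $1/H$ apart.

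Multiple zeros are allowed. By Lemma 1, every model satisfying Assumption 1 can be marked so that it lies in some $\mathcal K_{L,H}$. The protocol does not know $L$ or $H$.

**Lemma 2** *For all $L,H$ and $\delta>0$ there is $\kappa>0$ with the following property. Let $\theta\in\mathcal K_{L,H}$ and $\hat\theta\in\mathcal K_L$ satisfy $\|\varphi_\theta-\varphi_{\hat\theta}\|_*\le\kappa$. Then they have equally many sources. After reordering and changing signs of the triples $(a_k,s_k,z_k)$:*

1. *$A$ and $\hat A$ have the same zero pattern and signs, and $\|\hat A-A\|\le\delta$;*
2. *each $M_{s_k}$ has a zero $z_k^*$ such that $|\hat z_k/\hat a_{ik}-z_k^*/a_{ik}|\le\delta$ whenever $a_{ik}\neq0$.*

### Step 2: Local Zero Estimation

Let $N=\lceil\log_2n\rceil$. From all its observations, client $i$ forms the polynomial

$$\hat M_i(w)=\sum_{j=0}^N\Big(\frac1n\sum_{t=1}^n (x_i^{(t)})^j\Big)\frac{w^j}{j!}.\tag{6}$$

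This uses only its first $N$ empirical moments, or equivalently its first $N$ empirical cumulants.

Sampling error splits a multiple zero into several roots, each of which may converge more slowly than $n^{-1/2}$. Averaging repairs this. The *centre* of a root $\zeta$ of $\hat M_i$ is the mean, counted with multiplicity, of all roots within $1/\log n$ of $\zeta$.

**Lemma 3** *Uniformly over $\mathcal K_{L,H}$, the following holds with probability tending to one. For every zero $w$ of $M_i$ with $|w|\le R-2$, exactly one distinct centre lies within $1/(4H)$ of $w$. It is the centre of one of the $C_{L,H}$ roots of smallest modulus, where $C_{L,H}$ is a constant. The largest distance between these zeros and their centres is $O_P(n^{-1/2})$.*

### Step 3: Federated Causal Structure Learning

For each nonzero $\hat a_{ik}$, let $\tilde w_{ik}$ be the centre of client $i$ nearest to $\hat z_k/\hat a_{ik}$. The server can obtain its modulus in two ways.

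In the *feedback version*, the server sends $\hat z_k/\hat a_{ik}$ to precision $1/m$. The client returns $\log|\tilde w_{ik}|$, clipped to $[-\log n,\log n]$ and rounded to a multiple of $n^{-1/2}$.

In the *one-round version*, each client attaches to its pilot message the centres of its $m$ smallest roots. Their coordinates are clipped to $[-n,n]$ and rounded to multiples of $1/n$. The server chooses among these.

**Algorithm 1: FedZM**

1. The clients send the pilot sample, and the server selects $\hat\theta$ by Eq. (5).
2. Each client computes the roots of Eq. (6) and their centres.
3. The server obtains $|\tilde w_{ik}|$ for each nonzero $\hat a_{ik}$.
4. It puts $\operatorname{sign}(\hat a_{ik})/|\tilde w_{ik}|$ in these positions and zero elsewhere.
5. It normalizes the columns and outputs the resulting matrix $\tilde A$.

**Theorem 4** *Suppose Eq. (2) and Assumption 1 hold. Up to the order and signs of columns, $\tilde A$ has the size and zero pattern of $A$ with probability tending to one, and*

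$$\|\tilde A-A\|=O_P(n^{-1/2}).$$

*The one-round version uses $O(dm\log n)$ bits. With probability tending to one, the feedback version uses at most $\big(\tfrac12\|A\|_0+o(1)\big)\log_2n$ bits. These statements are uniform over each $\mathcal K_{L,H}$.*

Theorem 4 allows any fixed, unknown number of latent confounders. If no total effect cancels, $x_i$ is an ancestor of another variable $x_j$ exactly when the support of row $i$ of $A$ is contained in that of row $j$ (cf. Salehkaleybar et al. 2020). In that case FedZM recovers all ancestral relations among the observed variables.

Without latent variables, fewer numbers suffice. Let $\mathcal D_L\subset\mathcal K_L$ consist of the LiNGAMs whose nonzero coefficients have absolute value at least $1/L$. In the *LiNGAM form* of FedZM, the server uses $\mathcal D_L$ in Step 1. It needs $\tilde w_{ik}$ only for the edges $k\to i$ of the pilot graph, and $\tilde w_{kk}$ only for vertices with a child. For each edge it estimates the total effect by

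$$\tilde t_{ik}=\operatorname{sign}(\hat a_{ik}/\hat a_{kk})\,\frac{|\tilde w_{kk}|}{|\tilde w_{ik}|}.\tag{7}$$

It outputs the unique $\tilde B$ on the pilot graph that has these total effects.

**Theorem 5** *Suppose Eq. (1) holds and the noise terms satisfy Assumption 1. The LiNGAM form of FedZM recovers $G$ with probability tending to one, and $\|\tilde B-B\|=O_P(n^{-1/2})$. With probability tending to one, its feedback version uses at most*

$$\Big(\frac{|G|+\nu}{2}+o(1)\Big)\log_2n\tag{8}$$

*bits. Its one-round version uses $O(dm\log n)$ bits. These statements are uniform over each $\mathcal D_L\cap\mathcal K_{L,H}$.*

## Privacy and Cost Analysis

### Privacy Analysis

Only the $m$ pilot rows need to be linked across clients, and $m$ may grow arbitrarily slowly. The remaining observations enter through univariate moments. They may even describe different individuals from the same population, which covers hybrid partitions as well. The Laplace mechanism (Dwork et al. 2006) adds a formal guarantee.

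**Proposition 6** *Fix $\alpha>0$. FedZM can be modified so that each client's messages are $\alpha$-differentially private with respect to one entry of its column. For every fixed model satisfying Assumption 1, the recovery guarantees, rates and bit counts of Theorems 4 and 5 remain valid.*

### Communication Cost

The following lower bounds allow any number of rounds, shared randomness, and linkage of all $n$ rows.

**Theorem 7** *Fix a DAG $G$ and the laws of $s_1,\dots,s_d$, and let $e_i=\sigma_is_i$ with $\sigma_i>0$. Put $D=|G|+\nu$ if $G$ is complete, and $D=|G|$ otherwise. For every $\varepsilon>0$, every sequence of protocols, and Lebesgue-almost every $(B,\sigma)$ on $G$,*

$$\liminf_{n\to\infty}P\Big(\text{cost}\le\tfrac{D-\varepsilon}{2}\log_2n,\ \ \|\tilde B-B\|\le n^{-1/2}\log n\Big)=0.$$

Thus the constant in Eq. (8) is optimal on complete graphs. Since $\nu\le|G|$, it is within a factor of two on every graph.

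It remains to ask whether condition (3) is needed. The next theorem shows that "for every $c$" cannot be replaced by any fixed $c$.

**Theorem 8** *For every $c>0$ there are LiNGAMs $x_1=e_1$, $x_2=bx_1+e_2$, indexed by $b\in[1,2]$, with the following properties. Their noise terms have third cumulants bounded away from zero and satisfy $P(|e_i|>t)\le Ce^{-ct\log t}$, uniformly in $b$. For every $\varepsilon>0$, every sequence $q_n\ge1$, every sequence of protocols, and almost every $b$,*

$$\liminf_{n\to\infty}P_b\Big(\text{cost}\le q_n,\ \ |\tilde b-b|\le q_n^{-1/2}n^{-\varepsilon}\Big)=0.$$

Taking $q_n=n^{1-3\varepsilon}$ shows that no fixed power of $n$ below one suffices for the rate $n^{-1/2}$. This holds even when the graph and the family are known. The theorem concerns fixed values of $b$, so it also rules out guarantees whose constants depend on the model.

## Conclusion

We showed that, under lighter-than-Poisson non-Gaussian noise, vertical federated causal discovery needs no overlap between clients. The rate $n^{-1/2}$ costs, to leading order, at most twice the bits needed to write down the answer. On a family with Poisson-type tails, the cost becomes nearly linear in $n$.

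These results are information-theoretic. We do not claim that the pilot search is computationally efficient. The error constants can be large, since weak effects place their zeros far from the origin. Practical finite-sample versions, and the exact constant for sparse graphs, remain open.

## Appendix

### A. Proof of Lemma 1

We use Ostrovskii's theorem (Linnik and Ostrovskii 1977; see also Eremenko and Fryntov 2021): *an entire characteristic function $f$ that has no zeros and satisfies $\log^+\log^+|f(w)|=o(|w|)$ as $|w|\to\infty$ belongs to a Gaussian or constant law.*

For each $c>0$, condition (3) gives $P(|s|>t)\le C_ce^{-ct\log t}$ for all $t>0$. For $u\ge1$,

$$\mathbb Ee^{u|s|}=1+\int_0^\infty ue^{ut}P(|s|>t)\,dt\le1+C_cu\sup_{t>0}e^{(u+1)t-ct\log t}.$$

The supremum equals $\exp(ce^{(u+1)/c-1})$. Hence $M_s$ is entire and

$$\limsup_{|w|\to\infty}\frac{\log^+\log^+|M_s(w)|}{|w|}\le\frac1c.$$

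Since $c$ is arbitrary, Ostrovskii's theorem applied to $f(w)=M_s(\mathrm iw)$ shows that $M_s$ has a zero. ∎

### B. Proof of Lemma 2

Every sequence in $\mathcal K_L$ has a subsequence along which $r$ and the sign pattern are constant, $A$ and the $z_k$ converge, and the source laws converge weakly. The moment bound passes to the limit by Fatou's lemma. By uniform integrability, $M_{s_k}$ converges uniformly near the limiting $z_k$, which is therefore a zero of the limit. So the limit lies in $\mathcal K_L$. The characteristic functions converge in $\|\cdot\|_*$ by dominated convergence.

Suppose the lemma fails. Take counterexamples $(\theta_j,\hat\theta_j)$ with $\|\varphi_{\theta_j}-\varphi_{\hat\theta_j}\|_*\to0$, and pass to limits $\theta,\theta'$. These give the same law of $X$. The bound involving $H$ holds for $\theta$, and the source generating functions of $\theta_j$ converge uniformly on $|w|\le R$.

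The expectation $\mathbb Ee^{t\cdot X}$ is finite for real $t$ with $\|t\|_2\le R$. By independence, it is a product of positive factors under either model, so every factor is finite. Therefore

$$\prod_lM_{s_l}(a_l\cdot t)=\prod_kM_{s'_k}(a'_k\cdot t)$$

on the complex ball $U=\{\|t\|_2<R\}$, and all factors are analytic there.

The set $V=\{t\in U:a'_k\cdot t=z'_k\}$ is a convex open subset of a complex hyperplane, and it contains $z'_ka'_k$. The right side vanishes on $V$, so some factor $M_{s_l}(a_l\cdot t)$ vanishes identically on $V$. If $a_l$ were not parallel to $a'_k$, then $t\mapsto a_l\cdot t$ would map $V$ onto an open subset of $\mathbb C$. This would force $M_{s_l}\equiv0$, contradicting $M_{s_l}(0)=1$. Hence $a_l=\pm a'_k$ and $M_{s_l}(\pm z'_k)=0$, with the same sign.

Exchanging the two models shows that this correspondence of columns is a bijection. After relabeling, $A=A'$ and $M_{s_k}(z'_k)=0$ for all $k$. Conclusion 1 now holds for large $j$. By Hurwitz's theorem, the $k$-th source generating function of $\theta_j$ has a zero tending to $z'_k$. Nonzero entries are bounded away from zero, so conclusion 2 also holds for large $j$. This is a contradiction. ∎

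### C. Proof of Lemma 3

Drop the index $i$. Constants depend only on $L,H$. Since $|x|\le\sum_k|s_k|$, we have $\mathbb Ee^{3R|x|}\le H$.

*Uniform error.* For $|v|=R$, the sample mean of $e^{vx}$ has variance at most $H/n$. Truncating the exponential series after degree $N$ changes each summand by at most $2^{-N}e^{2R|x|}$. Hence $\mathbb E|\hat M(v)-M(v)|\le Cn^{-1/2}$. By Cauchy's formula,

$$\xi:=\sup_{|v|\le R-1}\big(|\hat M(v)-M(v)|+|\hat M'(v)-M'(v)|\big)=O_P(n^{-1/2}).\tag{9}$$

*Behaviour near a zero.* Let $w$ be a zero of multiplicity $\ell$ with $|w|\le R-2$. Let $\Gamma$ be the circle of radius $1/(2H)$ about $w$.

There is a constant $c_0>0$ with $|M|\ge c_0$ on $\Gamma$. Otherwise, along a convergent sequence of laws and zeros $w_j$, the limiting function would vanish on the limiting circle. Hurwitz's theorem would then give zeros whose distance from $w_j$ tends to $1/(2H)$, contrary to separation.

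The argument principle now bounds $\ell$ by a constant. The function $M(v)/(v-w)^\ell$ has no zeros inside $\Gamma$. By the minimum modulus principle, $|M(v)|\ge c_0|v-w|^\ell$ there.

*The roots and their mean.* If $\xi<c_0/2$, Rouché's theorem gives exactly $\ell$ roots of $\hat M$ inside $\Gamma$. Each lies within $(\xi/c_0)^{1/\ell}=o_P(1/\log n)$ of $w$. So, with probability tending to one, all of them have the same centre, namely their mean. Every other centre is at distance at least $1/(2H)-1/\log n>1/(4H)$ from $w$.

The difference between the mean and $w$ is

$$\frac1{2\pi\mathrm i\,\ell}\oint_\Gamma v\Big(\frac{\hat M'(v)}{\hat M(v)}-\frac{M'(v)}{M(v)}\Big)dv,$$

which has modulus at most $C\xi$.

Finally, $\hat M(0)=1$, and $|\hat M|\le C$ on $|v|\le R-1$ when $\xi<c_0/2$. Jensen's formula bounds the number of roots in $|v|\le R-3/2$ by a constant. This disc contains all the roots just considered. ∎

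### D. Proofs of Theorems 4 and 5

*Theorem 4.* Let $\theta\in\mathcal K_{L,H}$ be the true model. The sampling error of $\hat\varphi$ has expected norm at most $m^{-1/2}$, and clipping and rounding add $O(1/m)$. Hence $\theta$ satisfies Eq. (5) with probability tending to one. On that event, for large $m$, we have $\hat\theta\in\mathcal K_L$ and $\|\varphi_\theta-\varphi_{\hat\theta}\|_*\le2m^{-1/4}$.

Apply Lemma 2 with $\delta\le1/(32H)$. It gives the correct size, zero pattern and signs. Each point $w^*_{ik}=z_k^*/a_{ik}$ is a zero of $M_i$ of modulus at most $L^2+1=R-2$. The corresponding request, even after rounding, lies within $1/(16H)$ of it.

By Lemma 3, both versions select the centre belonging to $w^*_{ik}$. For the one-round version this uses $m\to\infty$. The moment bound and $M_i(0)=1$ keep $|w^*_{ik}|$ away from zero, so the server learns it with error $O_P(n^{-1/2})$. By Eq. (4), the unnormalized column $k$ is

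$$a_k/|z_k^*|+O_P(n^{-1/2}).$$

Since $|z_k^*|\le R$, normalization preserves this rate.

The pilot costs $O(dm\log m)=o(\log n)$ bits. Each request costs $O(\log m)$ bits, and each reply costs $\frac12\log_2n+O(\log\log n)$. With probability tending to one there are $\|A\|_0$ requests. In the one-round version, each client sends at most $m$ centres of $O(\log n)$ bits each. ∎

*Theorem 5.* The true model lies in some $\mathcal D_L\cap\mathcal K_{L,H}$, so the preceding argument applies with $\hat\theta\in\mathcal D_L$.

A triangular matrix with nonzero diagonal has only one column ordering with nonzero diagonal. Hence Lemma 2 matches the noise of vertex $k$ in one model with that of vertex $k$ in the other. The matrix $T=(I-B)^{-1}$ has entries $t_{ik}=a_{ik}/a_{kk}$ and determinant one. Thus $B=I-T^{-1}$ is a Lipschitz function of $A$ on $\mathcal D_L$. For small $\delta$ we get $\|\hat B-B\|<1/L$, so the pilot graph is $G$.

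As above, Eq. (7) estimates $t_{ik}$ at rate $n^{-1/2}$ for every edge. For such an edge,

$$b_{ik}=t_{ik}-\sum_{j\in\mathrm{pa}(i)\setminus\{k\}}b_{ij}t_{jk}.$$

Process the vertices $i$ in causal order, and the parents $k$ of each vertex from last to first. Each $t_{jk}$ on the right is a polynomial in rows of $B$ already computed, and vanishes unless $j$ follows $k$. So arbitrary total effects along the edges determine a unique $B$ on $G$, through a polynomial map. This gives the rate. The number of requests is $|G|+\nu$, which gives Eq. (8). ∎

### E. Proof of Proposition 6

Before clipping and rounding a pilot value as in Step 1, the client clips it to $[-\log m,\log m]$ and adds Laplace noise of scale $h=4\alpha^{-1}\log m$. This release is $(\alpha/2)$-private.

The server multiplies $\hat\varphi(t)$ by $\prod_i(1+h^2t_i^2)$, which undoes the Laplace convolution. The resulting error in $\|\cdot\|_*$ is $O_P(m^{-1/2}\log^{2d}m)$, since the clipping probabilities are $O(1/m)$ and the rounding step is $1/m$. The true model therefore still satisfies Eq. (5) with probability tending to one.

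In Step 2, the client clips its data to $[-\tau,\tau]$, where $\tau=\log n/\log\log n$. For $1\le j\le N$, it adds Laplace noise of scale $4N\tau^j/(\alpha n)$ to the $j$-th moment. That moment has sensitivity at most $2\tau^j/n$, so these releases are jointly $(\alpha/2)$-private. All messages are obtained from the two releases by post-processing.

Each $x_i$ satisfies condition (3), and $\tau\log\tau\sim\log n$. Thus, with probability tending to one, no value is clipped in Step 2. On $|w|\le R$, the added noise changes $\hat M_i$ by $O_P(Ne^{R\tau}/n)=o_P(n^{-1/2})$. Eq. (9) continues to hold, and the remaining arguments are unchanged. ∎

### F. Proof of Theorem 7

Put $q=\frac{D-\varepsilon}{2}\log_2n$ and $\eta=n^{-1/2}\log n$, so that $2^q\eta^D\to0$. Call the event in the theorem *success*. By Fatou's lemma, it suffices to show that the integrated success probability tends to zero on each of countably many compact boxes covering almost all parameters.

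Fix all random coins and all sampled values of the $s_i$. Their distribution does not depend on the parameters. There are then at most $2^q$ complete transcripts of cost at most $q$, and each determines an output.

For general $G$, each output is within $\eta$ of a set of coefficients of volume at most $(2\eta)^{|G|}$. The successful parameters in a box therefore have volume $O(2^q\eta^{|G|})$, which proves the case $D=|G|$.

Now let $G$ be complete, with order $1,\dots,d$. Use as parameters the lower triangular entries of $Y=(I-B)^{-1}\operatorname{diag}(\sigma)$. This is a smooth change of coordinates. Take a box on which all these entries are bounded away from zero. Client $i$'s data depend only on row $i$ of $Y$. Hence the parameters producing a given transcript form a product set $Q_1\times\dots\times Q_d$, with one factor for each row.

On success, the output determines every ratio $y_{ik}/y_{kk}$ to within $C\eta$. Fix the output and all rows except row $i$. Then $y_{ik}$ for $k<i$ is determined to within $C\eta$ by $y_{kk}$. If $i<d$, then $y_{ii}$ is determined to within $C\eta$ by $y_{di}$. So the successful values of row $i$ have volume at most $C\eta^{D_i}$, where $D_i=i$ for $i<d$ and $D_d=d-1$. Note that $\sum_iD_i=|G|+d-1=D$.

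Suppose at least a fraction $\beta$ of a product set is successful. By Fubini's theorem, $\operatorname{vol}(Q_i)\le C\eta^{D_i}/\beta$ for every $i$. Separating these product sets from the others bounds the total successful volume by

$$C\beta+2^q(C/\beta)^d\eta^D.$$

Average over the fixed randomness, let $n\to\infty$, and then let $\beta\to0$. ∎

### G. Proof of Theorem 8

**The family.** Let $e_1$ be the sum of a standard Gaussian and an independent compound Poisson variable with jump intensity $\mathbf 1_{[0,1]}(u)\,du$. Let $e_2$ be the sum of a centered Gaussian of variance $5-b^2$ and an independent compound Poisson variable with jump intensity

$$\big(2\cdot\mathbf 1_{[0,2]}(u)-b^{-1}\mathbf 1_{[0,b]}(u)\big)\,du.$$

Both third cumulants are at least $1/4$. The variable $x_2=be_1+e_2$ has Gaussian variance $5$ and jump intensity $2\cdot\mathbf 1_{[0,2]}$. Thus neither marginal depends on $b$.

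For $u\ge0$ we have $\log\mathbb Ee^{u|e_i|}\le Ce^{2u}$. Taking $u=\frac12\log t$ gives $P(|e_i|>t)\le\exp(Ct-\frac12t\log t)$ for $t\ge1$. Multiplying both variables by a small constant achieves any prescribed $c$ and leaves $b$ unchanged. It therefore suffices to treat the unscaled family. Let $p_b(x,y)$ be its density.

We use the following result, which combines their divergence bound $\rho^2q$ with Pinsker's inequality.

**Lemma 9 (Hadar et al. 2019)** *Two parties hold the respective coordinates of any number of i.i.d. pairs $(U,V)$ of uniform signs. For any randomized interactive protocol with at most $q$ bits, the laws of the transcript and shared randomness under $\mathbb EUV=\rho\in[0,1]$ and under $\mathbb EUV=0$ are within $\rho\sqrt q$ in total variation.*

We transfer this bound to our family by a simulation with shared randomness, in the spirit of the correlation shift in that paper.

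**Lemma 10** *For any protocol with at most $q\ge1$ bits and any $1\le b<b'\le2$, the output laws under $p_b^{\otimes n}$ and $p_{b'}^{\otimes n}$ are within*

$$C(b'-b)e^{C\sqrt{\log n}}\sqrt q+C/n$$

*in total variation, where $C$ is an absolute constant.*

*Proof.* We may assume that $n$ is large. Put $\eta=b'-b$ and $\bar p=\eta^{-1}\int_b^{b'}p_a\,da$. We compare $p_b$ with $\bar p$. The comparison of $p_{b'}$ with $\bar p$ is identical.

*(i) The difference is a mixed derivative.* Let $\psi$ be the logarithm of the characteristic function of $e_1$. Then

$$-\psi''(t)=\int e^{\mathrm itu}\lambda(du),\qquad\lambda=\delta_0+u^2\mathbf 1_{[0,1]}(u)\,du.$$

The characteristic function of $p_a$ is $\Phi_a(s,t)=\varphi_{x_2}(t)\exp(\psi(s+at)-\psi(at))$. Therefore

$$\partial_a\Phi_a(s,t)=st\,\Phi_a(s,t)\int_0^1\psi''(vs+at)\,dv.$$

Let $K_a$ be the image of $dv\,\lambda(du)$, $v\in[0,1]$, under $(v,u)\mapsto(vu,au)$. It has mass $4/3$ and is supported in the disc of radius $3$. Since $\Phi_a$ has Gaussian decay, Fourier inversion gives

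$$\partial_ap_a=\partial_x\partial_y(K_a*p_a).$$

The Gaussian case of this identity appears in Plackett (1954). Integrating in $a$ yields

$$p_b-\bar p=\partial_x\partial_yF,\qquad F=\int_b^{b'}\omega(a)\,K_a*p_a\,da,\tag{10}$$

for a weight with $|\omega|\le1$.

*(ii) Local bounds.* The Gaussian part of $(x_1,x_2)$ has covariance $\left(\begin{smallmatrix}1&a\\a&5\end{smallmatrix}\right)$, whose eigenvalues exceed $1/8$. Thus $p_a=\gamma*\mu_a$, where $\gamma$ is the $N(0,I/8)$ density and the probability measures $\mu_a$ have bounded second moments. Let $\bar\mu$ be their average over $[b,b']$.

Every partial derivative of $\gamma$ of order at most six, evaluated within distance $9$ of $v$, is bounded by $g(v)=C\gamma(v)e^{C|v|}$. Splitting at $|v|=C'\sqrt{\log n}$, for a large constant $C'$, gives

$$g\le\Lambda\gamma+n^{-5},\qquad1\le\Lambda\le e^{C''\sqrt{\log n}}.$$

Put $W=g*\bar\mu$. Then

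$$W\le\Lambda\bar p+n^{-5},\qquad\int|z|^2W(z)\,dz\le C.\tag{11}$$

Choose a smooth $\chi$ supported in $(-1,1)$ whose integer translates sum to one. For $j\in\mathbb Z^2$, let $F_j=F\cdot\chi(x-j_1)\chi(y-j_2)$ and $Q_j=j+[-2,2]^2$. The square $Q_j$ has diameter less than $6$, so Eq. (10) gives

$$\|F_j\|_{C^6}\le C\eta\inf_{Q_j}W.\tag{12}$$

Call $j$ *good* if $\bar p\ge n^{-5}$ throughout $Q_j$, and *bad* otherwise. Treating $|j|\le n$ and $|j|>n$ separately, Eqs. (11) and (12) give

$$\sum_{j\text{ bad}}\|\partial_x\partial_yF_j\|_{L^1}\le Cn^2\Lambda n^{-5}+C\int_{|z|>n-3}W\le Cn^{-2}.$$

Hence $\Delta=\sum_{j\text{ good}}\partial_x\partial_yF_j$ satisfies

$$\|p_b-\bar p-\Delta\|_{L^1}\le Cn^{-2}.\tag{13}$$

*(iii) Separation of variables.* Expand $F_j$ in a real double Fourier series on $j+[-\pi,\pi]^2$. Integration by parts bounds the coefficients at frequencies $l_1,l_2\ge0$ by

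$$C\|F_j\|_{C^6}(1+l_1)^{-3}(1+l_2)^{-3}.$$

Multiply the series by $\tilde\chi(x-j_1)\tilde\chi(y-j_2)$, where $\tilde\chi$ is smooth, equals one on $[-1,1]$, and is supported in $(-2,2)$. The result equals $F_j$ on all of $\mathbb R^2$.

Apply $\partial_x\partial_y$ term by term. Each resulting term is a product of derivatives of two compactly supported univariate functions, so each factor has integral zero. The absolute values of the terms sum to at most $C\|F_j\|_{C^6}\mathbf 1_{Q_j}$.

On good squares $W\le2\Lambda\bar p$, and the squares have bounded overlap. Relabeling the nonzero terms by a single index gives

$$\Delta=\sum_lf_l(x)g_l(y),\qquad\int f_l=\int g_l=0,\qquad\sum_l|f_l(x)g_l(y)|\le\rho\,\bar p(x,y),\tag{14}$$

with $\rho=C\eta\Lambda$. If $\rho>1$ the lemma is trivial, so assume $\rho\le1$.

*(iv) Simulation.* Given signs $U$ and $V$, the two clients generate one row without communication. Using shared randomness, they choose index $l$ with probability $\|f_l\|_1\|g_l\|_1/\rho$. They then draw $x$ and $y$ privately from the densities

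$$\frac{|f_l|+Uf_l}{\|f_l\|_1},\qquad\frac{|g_l|+Vg_l}{\|g_l\|_1}.$$

With the remaining probability, they use shared randomness to draw $(x,y)$ from the density proportional to $\bar p-\rho^{-1}\sum_l|f_lg_l|$. All these choices are valid by Eq. (14).

The row has density $\bar p+\rho^{-1}\mathbb E[UV]\,\Delta$. Independent signs thus give $\bar p$, and signs of correlation $\rho$ give $\bar p+\Delta$. The clients generate $n$ rows in this way and run the protocol. Both can simulate the server, which has no data.

By Lemma 9, the two output laws are within $\rho\sqrt q$. By Eq. (13), replacing $(\bar p+\Delta)^{\otimes n}$ by $p_b^{\otimes n}$ adds at most $C/n$. ∎

**Completion of the proof.** Stop the protocol if it would exceed $q_n$ bits. Put $\eta_n=q_n^{-1/2}n^{-\varepsilon}$, and let $u_n(b)$ be the probability under $p_b$ that its output lies within $\eta_n$ of $b$.

Fix an integer $J\ge1$. The intervals of radius $\eta_n$ about $b+3j\eta_n$, for $0\le j<J$, are disjoint. By Lemma 10, uniformly for $b\in[1,2-3J\eta_n]$,

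$$\sum_{j=0}^{J-1}u_n(b+3j\eta_n)\le1+CJ^2n^{-\varepsilon}e^{C\sqrt{\log n}}+CJ/n=1+o(1).$$

Integrating gives $\limsup_n\int_1^2u_n(b)\,db\le1/J$. Since $J$ is arbitrary, the integral tends to zero. Fatou's lemma gives $\liminf_nu_n(b)=0$ for almost every $b$. ∎
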